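# Closing the Gap to the Bayes-Optimal Policy in Budgeted Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Bayesian budgeted multi-armed bandit with $K$ independent arms and budget $B$, which includes the classical finite-horizon bandit. Information relaxation sampling pairs tractable policies with upper bounds on the optimal performance, and the gap within a pair is known to be $\tilde O(\sqrt{KB})$. We construct a policy and a bound whose gap is $\tilde O(K^3B^{-1/4})$. The *total* reward lost to the Bayes-optimal policy therefore tends to zero as the budget grows. We assume bounded rewards and bounded prior densities, and the final play is prorated when costs are unequal. The policy solves only one-armed problems and a single two-armed problem, so it runs in polynomial time for Beta-Bernoulli arms. We also show that the bounds paired with Thompson sampling, IRS.FH and IRS.V-Zero can be off by $\Omega(\log^2B)$, and that the finite-horizon Gittins index policy can lose $\Omega(1)$.

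## 1 Introduction

Thompson sampling and its variants are widely used for Bayesian bandits because the optimal policy is hard to compute. With geometric discounting, the optimum is an index rule (Gittins, 1979). With a fixed horizon or budget this fails (Berry and Fristedt, 1985), and the number of states in the Bellman equation grows exponentially with the number of arms.

Min, Maglaras and Moallemi (2019) introduced *Information Relaxation Sampling* (IRS), building on Brown, Smith and Sun (2010). Jeong and Min (2024) carried it over to budgeted bandits. Starting from Budgeted Thompson Sampling (BTS; Xia et al., 2015), IRS produces pairs of a policy $\pi$ and a bound $W$ with $V(\pi)\le V^\star\le W$. The aim is to bring both sides close to the optimal value $V^\star$. The proven gaps are of order $\sqrt{KB\log B}$, and differ from that of BTS only by a constant factor.

Other approaches also leave a gap that may diverge. Linear programming gives a constant fraction of $V^\star$ (Guha and Munagala, 2013). For smooth priors, Lai (1987) determined the optimal Bayesian regret up to $o(\log^2B)$ and attained it with a confidence-bound rule. Atsidakou et al. (2023) give finite-time regret bounds of order $\log^2 B$. The finite-horizon Gittins index is regarded as a good approximation of the optimum (Niño-Mora, 2011; Kaufmann, 2018), and Lattimore (2016) bounds its frequentist regret. To our knowledge, Lai's $o(\log^2B)$ is the sharpest published additive guarantee against $V^\star$ for a tractable policy under such priors.

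This paper makes three contributions.

First, we bound the loss from playing an arm now, and the loss from discarding an arm forever, in terms of one-armed quantities. These inequalities hold for all independent priors and yield a performance bound that can be simulated.

Second, we give a policy whose gap to this bound is $\tilde O(K^3B^{-1/4})$. Up to a vanishing additive error, the $K$-armed problem thus reduces to problems with at most two arms.

Third, we show that neither the IRS.V-Zero bound nor the finite-horizon Gittins index policy has a vanishing gap under the same assumptions.

## 2 Problem Formulation and Preliminaries

**Rewards and costs.** There are $K\ge3$ arms and a budget $B\in\mathbb N$. A play of arm $a$ has a known cost $c_a\in\{1,\dots,c\}$. It returns an observation consisting of a reward in $[0,1]$ and possibly a side signal. Given a parameter $\theta_a$, these observations are i.i.d. We write $\mu_a\in[0,1]$ for the mean reward of arm $a$ **per unit of cost**.

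**Bayesian framework.** The parameters are independent and have known priors. The *future* $\omega_a$ of arm $a$ consists of $\theta_a$ and its whole sequence of observations. After $n$ plays of this arm, its belief is $y_{a,n}$ and the posterior mean of $\mu_a$ is $\hat\mu_{a,n}$. A state $x=(s,y_1,\dots,y_K)$ records the remaining budget and the current beliefs.

**Policy and performance.** A policy plays until the budget is spent. If the last play costs more than what remains, its reward is prorated. Let $N_a$ be the amount of resource spent on arm $a$, so that $\sum_aN_a=B$. Then
$$V(\pi)=\mathbb E\sum_aN_a\mu_a,\qquad V^\star=\sup_\pi V(\pi).$$

Jeong and Min use the *strict* convention, in which an unaffordable last play earns nothing. The strict performance of any policy lies in $[V(\pi)-1,V(\pi)]$. With unit costs, both conventions give the classical bandit with horizon $B$.

**Performance bounds.** A number $W\ge V^\star$ is a performance bound. The conventional one is $W^{\rm BTS}=B\,\mathbb E\max_a\mu_a$.

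**Bayesian optimal policy.** For a set $S$ of arms, $V_S(x)$ denotes the optimal value from $x$ using only arms in $S$. The value $Q_S(x,b)$ is the optimum when the first play must be $b\in S$.

**Finite-budget index.** Consider arm $a$ alone, with belief $y$ and budget $s\ge1$. A stopping time $\tau\ge1$ spends $D_\tau=\min(c_a\tau,s)$. Define
$$g_a(y,s)=\max_{\tau\ge1}\frac{\mathbb E_y[D_\tau\mu_a]}{\mathbb E_y[D_\tau]}.$$
Equivalently, $g_a$ is the root in $\lambda$ of $\max_{\tau\ge1}\mathbb E_y[D_\tau(\mu_a-\lambda)]=0$. Backward induction shows that the maximum is attained. For unit costs this is the finite-horizon Gittins index, which goes back to Bradt, Johnson and Karlin (1956). We write $g_a$ and $\hat\mu_a$ for the values at the current state.

## 3 Algorithms

### 3.1 Two local bounds

Total reward depends on how much each arm is played, and not on the order of the plays. Playing an arm now therefore costs nothing if the optimal policy would play it at some later time anyway. The first lemma controls the chance that it would not.

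**Lemma 1 (Price of a play).** Let $b\in S$ with $|S|\ge2$, and put $M=\max_{a\in S\setminus\{b\}}\mu_a$. For every state $x$ and every $\delta>0$,
$$V_S(x)-Q_S(x,b)\le\kappa_S(x,b),$$
where
$$\kappa_S(x,b)=c_b\left[\mathbb E_x(M-g_b)^++(g_b-\hat\mu_b)\min\left\{1,\frac{\mathbb E_x(M-g_b+2\delta)^+}{\delta}\right\}\right].$$

**Lemma 2 (Price of a removal).** For distinct $a,a'\in S$,
$$V_S(x)-V_{S\setminus\{a\}}(x)\le s\,\mathbb E_x(g_a-\mu_{a'})^+.$$

Both lemmas are proved in Appendix A. The first combines an interchange argument in the style of Gittins with an information relaxation that reveals the futures of all other arms. The second replaces an arm by a sampled future, as IRS does.

### 3.2 Shortlist

**Policy $\pi^{\rm SL}$.** Let $n_0=\lceil\sqrt B\rceil$. The policy ends as soon as the budget is spent, in whichever stage that happens.

> **Algorithm 1: Shortlist.** Set $S=\{1,\dots,K\}$.
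>
> **Stage 1.** Play an arm with the largest index until some arm has been played $n_0$ times.
>
> **Stage 2.** For rounds $n=0,1,2,\dots$:
>
> 1. While $|S|>2$ and there are distinct $a,a'\in S$ such that $a'$ has at least $n_0$ plays and $\mathbb E_x(g_a-\mu_{a'})^+\le B^{-2}$, remove $a$ from $S$.
> 2. If $|S|=2$, go to Stage 3.
> 3. Play once each arm in $S$ that has exactly $n$ plays.
>
> **Stage 3.** Follow the Bayes-optimal policy for the two arms in $S$.

Stage 2 resembles successive elimination (Even-Dar, Mannor and Mansour, 2006). The difference is that an arm is removed once its *index* is confidently below another arm's mean. The policy does not wait for equally strong evidence that the arm itself is inferior.

**Bound $W^{\rm SL}$.** From now on, fix $\delta=4cK/\sqrt B$. Let $\kappa_t$ be the value of $\kappa_S(x,b)$ at the $t$-th play of $\pi^{\rm SL}$, and define
$$W^{\rm SL}=V(\pi^{\rm SL})+\mathbb E\sum_{t\text{ in Stages 1, 2}}\kappa_t+\frac KB.$$
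Adding up losses decision by decision is a familiar device. See Glazebrook (1982) for discounted bandits and Vera and Banerjee (2021) for online allocation.

**Computation.** Consider Bernoulli rewards and Beta priors with positive integer parameters. Each arm has $O(B^2)$ reachable beliefs, and each index is the value of a linear program over those beliefs. The other expectations are one-dimensional integrals of piecewise polynomials. Stage 3 has $O(B^4)$ states for any $K$.

The policy therefore runs in time polynomial in $K$, $B$ and the prior parameters. The same holds for Beta-Binomial arms, with polynomial dependence on the number of trials. Since $0\le\kappa_t\le2c$, polynomially many simulated runs estimate $W^{\rm SL}$ to any inverse-polynomial accuracy.

## 4 Analysis

**Theorem 1 (Validity).** For all independent priors,
$$V(\pi^{\rm SL})\le V^\star\le W^{\rm SL}.$$

The proof is in Appendix A. Our main result is that this interval shrinks to a point.

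**Theorem 2 (Vanishing suboptimality gap).** Suppose that each $\mu_a$ has a prior density bounded by $\rho$. There is a universal constant $C$ such that, for all $B\ge(4cK)^4$,
$$W^{\rm SL}-V(\pi^{\rm SL})\le C\rho^2c^2K^3\,\frac{(\log B)^{5/2}}{B^{1/4}}.$$

No conjugacy, continuity or lower bound on the densities is needed. In particular, the theorem covers all Beta priors with parameters at least one. For fixed $\rho$ and $c$, the gap vanishes even if $K$ grows like $B^{1/13}$.

The proof is in Appendix B, and the idea is as follows. A play in Stage 1 is costly only if another arm's mean exceeds the largest index or comes within about $B^{-1/2}$ of it. This is rare, and the $\sqrt B$ plays per arm in that stage lose about $B^{-1/4}$ in total. Stage 2 lasts long only if *three* arms are nearly tied, which is rare enough to make its losses summable. Near-ties between *two* arms are too common to neglect, and Stage 3 resolves them exactly.

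**Theorem 3 (Limits of earlier methods).** Suppose that all costs equal one.

(a) If the prior densities are bounded by $\rho$, then
$$W^{\rm BTS}-W^{\rm IRS.V\text{-}Zero}\le\rho K^2(1+\log B).$$
For Bernoulli arms with uniform priors on $[1/4,3/4]$, each of $W^{\rm BTS}$, $W^{\rm IRS.FH}$ and $W^{\rm IRS.V\text{-}Zero}$ exceeds $V^\star$ by $\Omega(\log^2B)$.

(b) Let $\pi^{\rm G}$ always play an arm with the largest index. There is a constant $c_0>0$ such that, for every sufficiently large $B$, some instance with $K=3$ and $\rho=4$ satisfies
$$V^\star-V(\pi^{\rm G})\ge c_0.$$

The proof is in Appendix C. The instances in (b) depend on $B$ and use side signals. Theorem 2 applies to them uniformly, so it cannot be obtained by running Stage 1 to the end.

**Remark (The strict convention).** For the classical finite-horizon bandit, Theorem 2 applies as stated. With unequal costs and the strict convention, $W^{\rm SL}$ remains valid and the gap increases by at most one reward.

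Removing this last unit would solve a much harder problem. Take any unit-cost instance with horizon $T$, bounded densities and optimal value $V_T^\star$. Put $c=T+1$ and divide its rewards by $2c$. Add an arm of cost $c$ whose mean reward is uniform on $[1/2,1]$, and set $B=qc+T$.

Giving up one play of the new arm loses at least $1/2$ and buys at most $1/2$. The strict optimum is therefore $3q/4+V_T^\star/(2c)$. With polynomially large $q$, a strict version of Theorem 2 would estimate $V_T^\star$ to any inverse-polynomial accuracy at every horizon, including $T<K$.

## 5 Conclusion

Under bounded prior densities, a tractable policy and a tractable bound both approach the Bayes-optimal value with vanishing additive error. One-armed indices suffice to discard all but two arms, after which exact dynamic programming is affordable.

The guarantee is informative only when $B$ exceeds a high power of $K$, and we make no empirical claims. We do not know whether the exponent $1/4$ is optimal. Random costs and multiple constraints are not covered.

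## A Proof of Theorem 1

### A.1 Properties of the index

**Lemma 3.** Fix an arm $a$, its belief $y$ and a budget $1\le s\le B$. Put $g=g_a(y,s)$.

(a) Let $N_a$ be the resource spent on $a$ by any policy with budget at most $s$. For any stopping time $\tau$ of arm $a$,
$$\mathbb E[\min(N_a,D_\tau)(\mu_a-g)]\le0.$$
In particular, $\mathbb E[N_a(\mu_a-g)]\le0$.

(b) We have $\hat\mu_a\le g\le1$. The index is nondecreasing in $s$, and
$$g_a(y,B)-g_a(y,s)\le(B-s)/s.$$

*Proof.* (a) Condition on the futures of the other arms and on the policy's randomization. This does not change the law of $\omega_a$. The policy, stopped at $\tau$, becomes a stopping rule for arm $a$, except that its last play may be cut short.

The length of that play is determined before its observation is seen. A play cut to a fraction $p$ of its length has the same expected payoff as an uncut play made with probability $p$. The expected payoff is thus a mixture of zero and terms $\mathbb E[D_\sigma(\mu_a-g)]\le0$. Taking $\tau=s$ gives the last statement.

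(b) The choice $\tau=1$ gives $g\ge\hat\mu_a$, and $g\le1$ is clear. A rule for a smaller budget is a rule for budget $s$ whose last play may be cut. The argument in (a) therefore gives monotonicity.

Let $D$ attain $G=g_a(y,B)$, and put $D'=\min(D,s)$. Since $D-D'\le\frac{B-s}{s}D'$,
$$\mathbb E[D'(\mu_a-G)]=-\mathbb E[(D-D')(\mu_a-G)]\ge-\frac{B-s}{s}\,\mathbb E D'.$$
Dividing by $\mathbb ED'$ gives the last claim. ∎

### A.2 Proof of Lemma 1

All expectations are taken at $x$. Let $\pi^\star$ be a deterministic optimal policy for $S$, with allocation $(N_a)$. Write $g=g_b$.

**Moving plays forward.** Given a stopping time $\tau\ge1$ of arm $b$, put $D=D_\tau$ and consider the following policy. It first spends $D$ on $b$ and stores the observations. It then simulates $\pi^\star$ from $x$, answering requests for $b$ from the store while possible and executing all other requests. It stops when its real budget is spent.

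Run both policies on the same futures. If $D\le N_b$, their final allocations coincide. If $D>N_b$, the new policy spends $D-N_b$ more on $b$. It gives up the last $D-N_b$ units that $\pi^\star$ spends on other arms, each worth at most $M$. Hence
$$V_S(x)\ge Q_S(x,b)\ge V_S(x)+\mathbb E[(D-N_b)^+(\mu_b-M)].\tag{1}$$

Let $D_1=\min(c_b,s)$ and $\phi=(1-N_b/D_1)^+\in[0,1]$. The value of $\phi$ is determined before $\pi^\star$ sees any new observation of $b$. Thus $(\phi,M)$ is independent of $\omega_b$.

**One play.** Applying (1) with $\tau=1$ gives
$$V_S(x)-Q_S(x,b)\le D_1\,\mathbb E[\phi(M-\hat\mu_b)]\le c_b\big[\mathbb E(M-g)^++(g-\hat\mu_b)\,\mathbb E\phi\big].\tag{2}$$

**Bounding $\mathbb E\phi$.** Now let $\tau$ attain the index, so that $\mathbb E[D(\mu_b-g)]=0$. Since $(D-N_b)^+=D-\min(D,N_b)$, Lemma 3(a) gives
$$\mathbb E[(D-N_b)^+(\mu_b-g)]\ge0.$$
Also, $D\ge D_1$ implies $\phi D\le(D-N_b)^+\le D$. The expectation in (1) is nonpositive, so by independence
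$$0\ge\mathbb E[(D-N_b)^+(g-M)]\ge\mathbb E[D]\,\Big(\mathbb E[\phi(g-M)^+]-\mathbb E(M-g)^+\Big).$$
Thus $\mathbb E[\phi(g-M)^+]\le\mathbb E(M-g)^+$. Splitting according to whether $M>g-\delta$, we obtain
$$\mathbb E\phi\le\mathbb P(M>g-\delta)+\frac{\mathbb E(M-g)^+}{\delta}\le\frac{\mathbb E(M-g+2\delta)^+}{\delta}.$$
Substituting this bound and $\mathbb E\phi\le1$ into (2) completes the proof. ∎

### A.3 Proof of Lemma 2

Sample a fictitious future for arm $a$ from its posterior, with mean $\tilde\mu_a$. Simulate an optimal policy for $S$, answering its requests for $a$ from the sample at no cost and executing its other requests. Let $(N_j)$ be the simulated allocation. It satisfies
$$V_S(x)=\mathbb E\Big[N_a\tilde\mu_a+\sum_{j\ne a}N_j\mu_j\Big].$$

Just before the last simulated play, stop the simulation. Spend all the remaining real budget on the arm of $S\setminus\{a\}$ with the largest posterior mean. In conditional expectation, this is at least as good as completing the simulated allocation with $a'$ in place of $a$. Therefore
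$$V_S(x)-V_{S\setminus\{a\}}(x)\le\mathbb E[N_a(\tilde\mu_a-\mu_{a'})]\le\mathbb E[N_a(g_a-\mu_{a'})]\le s\,\mathbb E(g_a-\mu_{a'})^+,$$
where the middle inequality is Lemma 3(a). ∎

### A.4 Summing the losses

Along a run of $\pi^{\rm SL}$, track the accumulated reward plus $V_S(x)$. This quantity starts at $V^\star$ and ends with expectation $V(\pi^{\rm SL})$.

By Lemma 1, a play in Stage 1 or 2 lowers it by at most $\kappa_t$ in conditional expectation. By Lemma 2, each of the fewer than $K$ removals lowers it by at most $1/B$. Stage 3 leaves its expectation unchanged. Hence $V^\star\le W^{\rm SL}$. ∎

## B Proof of Theorem 2

We write $\lesssim$ for inequality up to a universal constant. Put
$$L=\log B,\qquad w_n=\sqrt{\frac{8L}{n+1}},\qquad\eta=w_{n_0-1}.$$
The assumption $B\ge(4cK)^4$ gives $\delta\le B^{-1/4}\le\eta\le w_n$ for $n<n_0$. We will also use
$$\eta\lesssim L^{1/2}B^{-1/4},\qquad\sum_{n<n_0}w_n\lesssim L^{1/2}B^{1/4},\qquad\sum_{n\le B}w_n^2\lesssim L^2,\qquad\sum_{n\ge n_0}w_n^3\lesssim L^{3/2}B^{-1/4}.$$

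### B.1 Estimates for a single arm

Let $\bar\mu_{a,n}$ be the average of the first $n$ rewards of arm $a$, divided by $c_a$. Set $\bar\mu_{a,0}=0$.

**Lemma 4.** There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le B^{-4}$ on which the following hold for all arms $a$, all $0\le n\le B$ and all $1\le s\le B$.

(i) $|\bar\mu_{a,n}-\mu_a|\le w_n$.

(ii) $\mu_a-3w_n\le\hat\mu_{a,n}\le g_a(y_{a,n},s)\le\mu_a+3w_n$.

(iii) Every $\lambda\in[0,1]$ with $\mathbb E_{y_{a,n}}(\lambda-\mu_a)^+>B^{-2}$ satisfies $\lambda>\mu_a-2w_n$.

*Proof.* Let $F_{a,n}$ be the event that (i) fails. Let $p_{a,n}$ be its conditional probability given the first $n$ observations of arm $a$. Hoeffding's inequality gives $\mathbb P(F_{a,n})\le2B^{-8}$. By Markov's inequality, $\mathbb P(p_{a,n}>B^{-2})\le2B^{-6}$.

Let $\mathcal G$ be the event that no $F_{a,n}$ occurs and all $p_{a,n}\le B^{-2}$. A union bound gives $\mathbb P(\mathcal G^c)\le8KB^{-5}\le B^{-4}$.

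Since $1\le D_\tau\le B$, on $\mathcal G$ we have
$$g_a(y_{a,n},s)\le\bar\mu_{a,n}+w_n+Bp_{a,n},\qquad\hat\mu_{a,n}\ge\bar\mu_{a,n}-w_n-p_{a,n}.$$
Together with (i) and $1/B\le w_n$, this gives (ii).

If $\lambda\le\mu_a-2w_n$, then $\lambda\le\bar\mu_{a,n}-w_n$. The expectation in (iii) is then at most $p_{a,n}\le B^{-2}$. ∎

Next we bound how far an index can fall below the true mean. Lattimore (2016) controls a similar quantity for Gaussian arms through explicit estimates of the index. The argument here uses only the definition of the index. Put
$$H=\lceil B/2\rceil,\qquad X_a=\min_{n\le n_0}g_a(y_{a,n},H).$$

**Lemma 5.** There is $\varepsilon\lesssim\rho cL^2/B$ such that, for every arm $a$ and every real $\lambda$,
$$\mathbb E\big[(\mu_a-\lambda)^+\mathbf 1\{X_a\le\lambda\}\big]\le\varepsilon,\tag{3}$$
$$\mathbb E\big[(\mu_a-\lambda+3\delta)^+\mathbf 1\{X_a\le\lambda\}\big]\le4\varepsilon+16\rho\delta^2.\tag{4}$$

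*Proof.* In (3) we may assume $\lambda\in[0,1]$. On $\{X_a\le\lambda\}$, let $\sigma$ be the first $n$ with $g_a(y_{a,n},H)\le\lambda$. Start at count $\sigma$ with budget $H$, and play the arm as long as its current count $n$ satisfies $\bar\mu_{a,n}+w_n\ge\lambda$. Let $D\ge0$ be the amount spent. All counts involved are at most $n_0+H\le B$.

The definition of the index, applied at $\sigma$, gives
$$\mathbb E\big[D(\mu_a-\lambda)\mathbf 1\{X_a\le\lambda\}\big]\le0.$$
On $\mathcal G$, if $\mu_a\ge\lambda$ then $D=H$. If $\mu_a<\lambda$, a play at count $n$ requires $\lambda-\mu_a\le2w_n$. So on $\{X_a\le\lambda\}$,
$$H(\mu_a-\lambda)^+\le D(\mu_a-\lambda)+2c\sum_{n\le B}w_n\mathbf 1\{0<\lambda-\mu_a\le2w_n\}+B\,\mathbf 1_{\mathcal G^c}.$$
Taking expectations bounds the left side of (3) by
$$\frac{4c\rho\sum_{n\le B}w_n^2+B^{-3}}{H}\lesssim\frac{\rho cL^2}{B}.$$

For (4), if $\mu_a>\lambda+\delta$ then $\mu_a-\lambda+3\delta\le4(\mu_a-\lambda)$, and (3) applies. Otherwise the integrand is at most $4\delta$, and it vanishes unless $\mu_a$ lies in an interval of length $4\delta$. ∎

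### B.2 Reduction to pathwise bounds

Label a play by $(b,n)$ if it is a play of arm $b$ after $n$ earlier plays of that arm. Each label occurs at most once. Let $g$, $\hat\mu$ and $M$ be the quantities in Lemma 1 at that play, and set
$$Y=(M-g)^++(g-\hat\mu),\qquad Y'=(M-g)^++(g-\hat\mu)\frac{(M-g+2\delta)^+}{\delta}.$$
Then $\kappa_t/c$ is at most the conditional expectation of either variable given the history. We may therefore charge each play $Y$ or $Y'$, provided that the choice depends only on the history.

Both variables are at most $B$, and there are at most $B$ plays. The event $\mathcal G^c$ thus contributes at most $B^{-2}$ to the expected total charge. **All pathwise inequalities below are on $\mathcal G$.** Their right sides are nonnegative, so we can drop $\mathcal G$ when taking expectations.

Call a play *early* if it belongs to Stage 1 or to a round $n<n_0$. Early plays spend at most $cKn_0\le2cK\sqrt B\le B/2$ in total. At each of them, $s\ge H$ and $(B-s)/s\le\delta$.

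Define $G_{b,n}=g_b(y_{b,n},B)$, which depends only on $\omega_b$. At an early play, Lemmas 3(b) and 4(ii) give
$$G_{b,n}-\delta\le g\le G_{b,n},\qquad Y'\le\frac{7w_n}{\delta}(M-g+2\delta)^+.\tag{5}$$

### B.3 Stage 1

We charge $Y'$. Since $b$ has the largest index, $X_a\le g_a\le g\le G_{b,n}$ for every $a\ne b$. By (5),
$$Y'\le\frac{7w_n}{\delta}\sum_{a\ne b}(\mu_a-G_{b,n}+3\delta)^+\,\mathbf 1\{X_a\le G_{b,n}\}.$$
Condition on $\omega_b$ and apply (4). Summing over $b$ and $n<n_0$, the expected charge is at most a constant times
$$K^2\Big(\frac\varepsilon\delta+\rho\delta\Big)\sum_{n<n_0}w_n\lesssim\rho cK^3L^{5/2}B^{-1/4}.\tag{6}$$

### B.4 Rounds $n<n_0$

Let $\ell$ be the arm that ended Stage 1. For every arm $j$, put $\Lambda_j=\bar\mu_{j,n_0}+4\eta$, and define
$$Z=\sum_j\sum_{a\ne j}(\mu_a-\Lambda_j)^+\,\mathbf 1\{X_a\le\Lambda_j\}.$$
Conditioning each term on $\omega_j$ and using (3) gives $\mathbb EZ\le K^2\varepsilon$.

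Lemma 4(i) gives $\mu_\ell+3\eta\le\Lambda_\ell\le\mu_\ell+5\eta$. At the last play of Stage 1, every $a\ne\ell$ satisfied
$$X_a\le g_a\le g_\ell\le\mu_\ell+3\eta\le\Lambda_\ell.$$
Consequently,
$$(\mu_a-\Lambda_\ell)^+\le Z\qquad\text{for all arms }a.\tag{7}$$

At the removal step of any round $n<n_0$, only $\ell$ has $n_0$ plays. It is therefore neither removed nor played in these rounds. If the round contains a play, then $|S|\ge3$ and no further removal was possible. By Lemma 4(iii), the indices at the removal step satisfy
$$g_a>\mu_\ell-2\eta\qquad\text{for all }a\in S\setminus\{\ell\}.\tag{8}$$

Consider a play $(b,n)$ in this round. There are two cases, and the history determines which one occurs.

**Case 1: $g\ge\Lambda_\ell+2\delta$.** We charge $Y'$. By (5) and (7), $Y'\le7w_nZ/\delta$. The expected total charge is at most a constant times
$$K^3\,\frac\varepsilon\delta\sum_{n<n_0}w_n\lesssim\rho K^2L^{5/2}B^{-1/4}.\tag{9}$$

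**Case 2: $g<\Lambda_\ell+2\delta$.** We charge $Y$. By (8) and monotonicity of the index, $G_{b,n}>\mu_\ell-2\eta$. Combining this with (5) and $\delta\le\eta$ gives
$$g>\mu_\ell-3\eta,\qquad|G_{b,n}-\mu_\ell|\le8\eta.$$
Hence, by (7),
$$Y\le Z+(\Lambda_\ell-g)^++6w_n\le Z+14w_n.$$

There is a third arm $a\in S\setminus\{b,\ell\}$, and it had at least $n$ plays at the removal step. By (8) and Lemma 4(ii), $\mu_a>\mu_\ell-5w_n$. If $\mu_a>\Lambda_\ell+w_n$, then (7) gives $w_n\le Z$. Otherwise $|\mu_a-\mu_\ell|\le6w_n$. In both situations,
$$Y\le15Z+14w_n\sum_{j,a}\mathbf 1\big\{|G_{b,n}-\mu_j|\le8\eta,\ |\mu_a-\mu_j|\le6w_n\big\},$$
where the sum runs over $j,a$ such that $b,j,a$ are distinct.

The three arms are independent. Integrating first over $\mu_a$ and then over $\mu_j$, each indicator has expectation at most $192\rho^2\eta w_n$. The expected total charge is therefore at most a constant times
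$$K^3n_0\varepsilon+\rho^2K^3\eta\sum_{n<n_0}w_n^2\lesssim\rho^2cK^3L^{5/2}B^{-1/4}.\tag{10}$$
Here we used $\rho\ge1$, which holds because $\mu_a\in[0,1]$.

### B.5 Rounds $n\ge n_0$

At the removal step, every arm of $S$ has exactly $n$ plays. If the round contains a play, then $|S|\ge3$ and no further removal was possible. Lemma 4(ii) and (iii) give
$$\mu_a\ge g_a-3w_n>\mu_{a'}-5w_n\qquad\text{for all distinct }a,a'\in S.$$

We charge $Y$, which is at most $8w_n+6w_n=14w_n$. The play $(b,n)$ can occur only if two other arms have means within $5w_n$ of $\mu_b$. This has probability at most $K^2(10\rho w_n)^2$. The expected total charge is at most a constant times
$$\rho^2K^3\sum_{n\ge n_0}w_n^3\lesssim\rho^2K^3L^{3/2}B^{-1/4}.\tag{11}$$

Finally, add (6), (9), (10), (11) and the contribution of $\mathcal G^c$. Multiplying by $c$ and adding $K/B$ proves Theorem 2. ∎

## C Proof of Theorem 3

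### C.1 The IRS bounds

With unit costs,
$$W^{\rm IRS.V\text{-}Zero}=\mathbb E\max_{\sum_an_a\le B}\ \sum_a\sum_{i<n_a}\hat\mu_{a,i}.$$
The function $F_a(u)=\mathbb P(\max_{b\ne a}\mu_b<u)$ is $K\rho$-Lipschitz. Allocating the whole budget to the truly best arm gives
$$W^{\rm BTS}-W^{\rm IRS.V\text{-}Zero}\le\sum_a\sum_{i<B}\mathbb E\big[(\mu_a-\hat\mu_{a,i})F_a(\mu_a)\big].$$
Since $\mathbb E[(\mu_a-\hat\mu_{a,i})F_a(\hat\mu_{a,i})]=0$, each term is at most $K\rho\,\mathbb E(\mu_a-\hat\mu_{a,i})^2$. The posterior mean has no larger mean squared error than the sample mean, so this is at most $K\rho/(i+1)$. Summing proves the first claim.

For independent uniform priors on $[1/4,3/4]$, Lai (1987, Theorem 3) shows that $(W^{\rm BTS}-V^\star)/\log^2B$ converges to a positive constant. Jeong and Min (2024, Theorem 1) show that $W^{\rm BTS}\ge W^{\rm IRS.FH}\ge W^{\rm IRS.V\text{-}Zero}$. These facts give the second claim. ∎

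### C.2 The index policy

**The instance.** Fix a small constant $\gamma>0$, and put $h=\gamma/\sqrt B$ and $\nu=1/(4B)$. Constants in $O(\cdot)$ below do not depend on $\gamma$ or $B$.

For $a\in\{1,2\}$, let $\mu_a=U_a+h\xi_a$. Here $U_a$ is uniform on $[1/3,2/3]$, and independently $\xi_a=\pm a$ with equal probabilities. A play returns a Bernoulli$(\mu_a)$ reward and reveals $U_a$. Independently, with probability $\nu$, it also reveals $\xi_a$. Arm 3 has a mean uniform on $[0,1/4]$, and $\pi^{\rm G}$ never plays it.

Let $\mathcal E$ be the event that $U_1,U_2\le0.6$, that
$$d:=(U_1-U_2)/h\in[0.113,\,0.114],$$
and that the first observation of neither arm reveals its $\xi_a$. Then $\mathbb P(\mathcal E)=\Omega(h)$.

For large $B$, an unplayed arm $a\le2$ has index above $0.65$, as shown by playing once and continuing only if $U_a>0.65$. So on $\mathcal E$ the first two plays go to arms 1 and 2, after which $\mathcal E$ is observable.

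Condition on $\mathcal E$, $U_1$ and $U_2$. Measure payoffs relative to $U_2$ and in units of $h$, so that the two arms pay $d+\xi_1$ and $\xi_2$. With $s$ periods remaining, write $r=s-1$ and $\alpha=\nu r\le1/4$.

**An idealized problem.** Suppose that revelations are the only source of information, and that neither $\xi_a$ is known yet. Let $J_a$ be the expected optimal value over $r$ periods once $\xi_a$ alone is revealed.

- If $\xi_2=2$, arm 2 is surely better. If $\xi_2=-2$, arm 1 is. Thus $J_2=r+rd/2$.
- If $\xi_1=1$, a play of the unrevealed arm 2 loses $1+d$, and its information is worth at most $\nu r\le1/4$. The value is $r(1+d)$.
- If $\xi_1=-1$, the best expected payoff per period is $0$ before $\xi_2$ is revealed and $(1+d)/2$ afterwards. The expected number of periods after the revelation is at most $\nu r^2/2$.

Hence $J_1\le r(1+d)/2+\nu r^2(1+d)/8$. A play that reveals nothing leads to the same state whichever arm was chosen. So the advantage of playing arm 2 over arm 1 is
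$$-d+\nu(J_2-J_1)\ge-d+\frac\alpha2-\frac{1+d}{128}\ge0.001\qquad\text{whenever }\alpha\ge0.248.\tag{12}$$
For large $B$, at least $B/200$ periods after the first two have $\alpha\ge0.248$.

**The indices in the actual problem.** Consider an arm $a$ whose $U_a$ is known and whose $\xi_a$ is not, and measure its index relative to $U_a$. For $\lambda\in[-2,2]$, let $\Psi_t(\lambda)$ be the posterior expectation of
$$\xi_a-\lambda+\alpha(\xi_a-\lambda)^+$$
given its past Bernoulli rewards and $t$ further ones. One reward changes the posterior by $O(h)$, so $\Psi_t$ is a martingale with increments $O(h)$.

Suppose that every play is charged $\lambda$. Playing once, and continuing only if $\xi_a>\lambda$ is revealed, earns exactly $\Psi_0$. Conversely, consider any rule that makes $\tau$ plays while $\xi_a$ is unknown. By optional stopping, Cauchy–Schwarz and $\tau\le B$, it earns at most
$$\mathbb E\sum_{t<\tau}\Psi_t=\mathbb E[\tau\Psi_\tau]\le\Psi_0\,\mathbb E\tau+\sqrt{B\,\mathbb E\tau}\,\sqrt{O(h^2)\,\mathbb E\tau}=(\Psi_0+O(\gamma))\,\mathbb E\tau.$$

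The slope of $\Psi_0$ in $\lambda$ is at most $-1$, so the index is within $O(\gamma)$ of its root. If the posterior probability of $\xi_a>0$ is within $\sqrt\gamma$ of $1/2$, the index is therefore
$$\frac{a\alpha}{2+\alpha}+O(\sqrt\gamma).$$
When this holds for both arms, the index of arm 1 exceeds that of arm 2 by
$$d-\frac{\alpha}{2+\alpha}-O(\sqrt\gamma)\ge0.113-\frac19-O(\sqrt\gamma)>0,$$
provided $\gamma$ is small. So $\pi^{\rm G}$ plays arm 1.

**Comparison.** Let $\mathbb P_0$ be the law under which the Bernoulli rewards have mean $U_a$ instead of $\mu_a$, while payoffs are still $d+\xi_1$ and $\xi_2$. Over the first $B$ observations of both arms, the relative entropy between the two laws is $O(Bh^2)$. Their total variation distance is thus $O(\gamma)$, and the expected payoff of $\pi^{\rm G}$ differs between them by $O(\gamma B)$.

Consider the event that, within these observations, nothing is revealed about $\xi_1$ or $\xi_2$ by the side signal, and both posterior probabilities stay within $\sqrt\gamma$ of $1/2$. A union bound and Doob's $L^2$ inequality give it probability at least $1/2-O(\gamma)$ under the actual law, and hence also under $\mathbb P_0$. On this event, $\pi^{\rm G}$ plays arm 1 in every period after the first two.

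Under $\mathbb P_0$, the policy $\pi^{\rm G}$ is a randomized policy for the idealized problem. Its loss there is the expected sum of its one-step losses, which by (12) is at least
$$\Big(\frac12-O(\gamma)\Big)\cdot0.001\cdot\frac B{200}.$$
The idealized optimum is attainable in the actual problem by ignoring the Bernoulli rewards. For a small enough fixed $\gamma$, the conditional loss of $\pi^{\rm G}$ in the actual problem is therefore $\Omega(B)$ in units of $h$.

Now follow $\pi^{\rm G}$, but on $\mathcal E$ switch to the idealized optimal policy after the first two plays. This improves the performance by
$$\mathbb P(\mathcal E)\cdot\Omega(Bh)=\Omega(Bh^2)=\Omega(\gamma^2),$$
which is a positive constant independent of $B$. ∎
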